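# ExtraE: A Square-Root Law for Forming Lipschitz Majority-Vote Ensembles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An edge server that can run at most $k$ of its $M$ neural networks has to learn which ones to combine. Bai, Chen and Xu speed up this search by assuming that similar ensembles have similar accuracy. This article determines what that assumption is worth for i.i.d. binary tasks and arbitrarily correlated networks. Suppose that accuracy is $\lambda$-Lipschitz in Hamming distance and that the learner sees only whether its ensemble was right. For majority voting, we prove that the minimax number of tasks needed to find an $\varepsilon$-optimal ensemble is

$$\varepsilon^{-2}(2M/k)^{\Theta(d)},\qquad d=\min\Big\{k,\;k\sqrt{\lambda\ln(1/\varepsilon)/\varepsilon}\Big\}.$$

This holds for every $M\ge k$ once $k$, $1/\varepsilon$ and $\lambda k/\varepsilon$ exceed an absolute constant. For fixed $\varepsilon$ and $\lambda k$, the exponent is $\Theta(\sqrt k)$, although any fixed set of representative ensembles must have size $(2M/k)^{\Omega(k)}$. The optimal algorithm, ExtraE, runs small ensembles and extrapolates to large ones. For confidence averaging in the same regime, the exponent remains $\Theta(k)$, but $M^{O(\sqrt k)}$ tasks suffice if the members' scores are recorded. All bounds concern the number of tasks, not computation time.

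**INDEX TERMS** DNN ensemble formation, Lipschitz bandit, majority vote, sample complexity

## I. INTRODUCTION

Ensembles of deep neural networks (DNNs) are often more accurate than their members, but an edge server can run only a limited number of DNNs per task. Bai, Chen and Xu [1] treat the choice of members as a bandit problem, called DNN ensemble formation, with one arm per ensemble. To cope with the exponential number of arms, their algorithm NeuE-S assumes that utility is Lipschitz in the membership vector and keeps only representatives from a metric cover.

The goal of this paper is to find out how much that assumption can help. Three issues arise.

1) A cover of the ensemble space is still exponentially large. At Hamming radius a small multiple of $k$, it has $(2M/k)^{\Theta(k)}$ elements.

2) The utility is the accuracy of a vote, and a cover makes no use of this. The voting structure does not help by itself either, as our lower bound with $\lambda=1$ shows. The question is whether the two properties help together.

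3) The method of [1] is designed to work with most fusion rules, and it learns from the ensemble's utility alone. Either choice might have a price.

For binary tasks, and when $k$, $1/\varepsilon$ and $\lambda k/\varepsilon$ exceed an absolute constant, our contributions are as follows.

1) We design ExtraE (Extrapolated Ensemble). It finds an $\varepsilon$-optimal majority vote from $\varepsilon^{-2}(2M/k)^{O(d)}$ tasks, runs only $O(d)$ DNNs per task while learning, and extends to task contexts (Theorem 1).

2) We prove a matching lower bound for all adaptive learners, including the logarithm inside $d$. The same instances rule out small representative sets (Theorem 2).

3) We show that confidence averaging needs exponent $\Theta(k)$ under the same Lipschitz condition (Theorem 3). For fixed $\varepsilon$ and $\lambda k$, recording the members' scores reduces the cost to $M^{O(\sqrt k)}$ (Theorem 4).

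The table gives the number of tasks for fixed $\varepsilon$. In its Lipschitz rows, $\lambda k$ is also fixed.

| Fusion rule | Lipschitz | Feedback | General $k$ | $k=M$ |
|---|---|---|---|---|
| Majority | no | utility | $(2M/k)^{\Theta(k)}$ | $2^{\Theta(M)}$ |
| Majority | yes | utility | $(2M/k)^{\Theta(\sqrt k)}$ | $2^{\Theta(\sqrt M)}$ |
| Averaging | yes | utility | $(2M/k)^{\Theta(k)}$ | $2^{\Theta(M)}$ |
| Averaging | yes | scores | $M^{O(\sqrt k)}$ | $2^{O(\sqrt M\log M)}$ |

Section II reviews related work and Section III defines the model. Section IV designs ExtraE and Section V proves its optimality. Section VI treats confidence averaging, and Section VII concludes.

## II. RELATED WORK

### A. LIPSCHITZ AND COMBINATORIAL BANDITS

Guarantees for Lipschitz bandits are governed by covering or zooming numbers [1], [2]. Krishnamurthy et al. [3] compete with randomly perturbed actions, and our random deletion of members is a perturbation of that kind. These methods apply to arbitrary Lipschitz utilities, so by Theorem 3 their worst-case exponent on the ensemble space is linear in $k$.

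Simchowitz, Jamieson and Recht [4] show that correlated arms can force a search through all $k$-subsets. Their reward is a maximum, and their gaps are exponentially small in $k$. Chen, Han and Wang [5] show that, for fixed $k$, the polynomial degree of the link function determines the minimax regret of an adversarial combinatorial bandit. Neoh et al. [6] give query-efficient $(1-1/e)$-approximations when an ensemble is as good as its best member. None of these works combines a voting rule with a Lipschitz condition. To our knowledge, no exponent sublinear in $k$ was known for that problem.

### B. EXTRAPOLATION AND POLYNOMIAL APPROXIMATION

Predicting a large Boolean combination from small ones goes back to approximate inclusion-exclusion [7], [8]. Majority has linear approximate degree [9], and the degree drops when near-ties are excluded [10]. Our upper bound builds on this idea. Recent work studies voting accuracy for conditionally independent answers [11]–[13], including minimax rates for estimating its limit. Here the votes are arbitrarily dependent, and the members must be selected from bandit feedback.

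Our lower bound hides an ensemble with Sherstov's pattern matrices [14], as done for correlational queries in [15]. Complex parameters have been used to build hard distributions in population recovery [16]. The new difficulty is that the hard instance must be Lipschitz at every ensemble, with the optimal constant. Proposition 1 achieves this.

## III. ENSEMBLE FORMATION UNDER A LIPSCHITZ CONDITION

### A. TASKS AND FUSION RULES

The feasible ensembles are $\mathcal Y=\{Y\subseteq[M]:1\le|Y|\le k\}$. One binary task arrives in each time slot. It determines a vector $z$, where $z_m$ is the margin of DNN $m$ in favor of the true label. These vectors are i.i.d. from an unknown distribution, called the *instance*.

Under **majority voting**, $z\in\{\pm1\}^M$. Under **confidence averaging**, margins have finite precision, and we scale them to integers in $[-B,B]$ for a known $B\ge2M$. No bound depends on $B$.

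An ensemble is right if its margins have a positive sum. Ties are broken by a fair coin. Its utility is therefore

$$u(Y)=\frac{1+v(Y)}2,\qquad v(Y)=\mathbb E\,\operatorname{sgn}\sum_{m\in Y}z_m,$$

where $\operatorname{sgn}0=0$ and $v(\emptyset)=0$.

**Definition 1 (Lipschitz Condition).** An instance is $\lambda$-Lipschitz if $|u(Y)-u(Y')|\le\lambda|Y\triangle Y'|$ for all $Y,Y'\in\mathcal Y$.

### B. THE LEARNING PROBLEM

In each slot the learner runs an ensemble $Y\in\mathcal Y$. With *utility feedback*, as in [1], it sees whether $Y$ was right. With *score feedback*, it sees $(z_m)_{m\in Y}$. It knows $\lambda$ and $\varepsilon$. On every $\lambda$-Lipschitz instance, it must output with probability at least $2/3$ an ensemble whose utility is within $\varepsilon$ of the best.

We write $R=2M/k$, $\ell=\ln(1/\varepsilon)$ and $d=\min\{k,k\sqrt{\lambda\ell/\varepsilon}\}$. The letters $c,C$ and the asymptotic notation denote positive absolute constants unless a parameter is said to be fixed. Throughout, for a sufficiently large absolute constant $C_0$, we assume

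$$M\ge k\ge C_0,\qquad \varepsilon\le1/C_0,\qquad\lambda\ge C_0\,\varepsilon/k.\tag{A}$$

The last condition excludes little, since every ensemble is $\varepsilon$-optimal when $\lambda\le\varepsilon/(2k)$.

### C. AN IDENTITY FOR MAJORITY VOTES

Let $e_j(x)$ be the average of $\prod_{i\in I}x_i$ over all $j$-element sets $I$ of coordinates. Put $\kappa_A=(2A+1)\binom{2A}A4^{-A}$. Then $1\le\kappa_A=\Theta(\sqrt{A+1})$ and $\kappa_{A+1}/\kappa_A=1+1/(2A+2)$.

For $\sigma\in\{-1,0,1\}^q$, let $F_\sigma(\theta)=\mathbb E\operatorname{sgn}\sum_ix_i$, where the $x_i$ are independent signs with means $\sigma_i\theta$. This is an odd polynomial in $\theta$.

When $q=2A+1$, order the entries of $\sigma$ uniformly at random. Call the first one $\sigma_*$ and split the others into consecutive pairs. Let $A_+$ and $A_-$ count the pairs with product $+1$ and $-1$.

**Lemma 1.** For $q=2A+1$ and $x\in\{\pm1\}^q$,

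$$\operatorname{sgn}\sum_i x_i=\kappa_A\sum_{J=0}^A(-1)^J\binom AJ\frac{e_{2J+1}(x)}{2J+1},\tag{1}$$

$$F_\sigma'(\theta)=\kappa_A\,\mathbb E\big[\sigma_*(1-\theta^2)^{A_+}(1+\theta^2)^{A_-}\big].\tag{2}$$

*Proof.* Identity (1) is the classical Fourier expansion of majority [17]. By symmetry and oddness, the left side equals $\sum_Jc_Je_{2J+1}(x)$ for some $c_J$. Hence $F_\sigma(\theta)=\sum_Jc_J\theta^{2J+1}e_{2J+1}(\sigma)$.

For $\sigma=(1,\dots,1)$, the derivative $F'_\sigma$ is the expected number of pivotal voters, namely $\kappa_A(1-\theta^2)^A$. This determines $c_J$. Expanding the product over the pairs gives (2). ∎

When $q\ge2$ is even, $\operatorname{sgn}\sum_i x_i$ is the average of the $q$ majorities obtained by deleting one vote. Thus $F_\sigma$ is the corresponding average of polynomials for vectors of odd length.

## IV. ENSEMBLE FORMATION VIA EXTRAPOLATION

### A. PREDICTING LARGE ENSEMBLES FROM SMALL ONES

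Set $\delta=\varepsilon/(16\lambda k)$. Obtain $Y_\delta$ by deleting each member of $Y$ independently with probability $\delta$. Since $v$ is $2\lambda$-Lipschitz on nonempty ensembles,

$$|v(Y)-\mathbb Ev(Y_\delta)|\le\varepsilon/8+2^{-|Y|}.\tag{3}$$

Deleting about $r$ members blurs the vote count by about $\sqrt r$. A threshold blurred at that scale is close to a polynomial of degree about $k/\sqrt r$. The next lemma makes this precise. Put

$$X_q=2\pi\sqrt{q\ell/\delta},\qquad d_q=\min\{q,\lceil8X_q\rceil\},$$

and let $\bar v_j(Y)$ be the average of $v$ over the $j$-element subsets of $Y$.

**Lemma 2 (Extrapolation).** For each $q\le k$ there are coefficients $c_{q,j}$ with $\sum_j|c_{q,j}|\le4^{d_q}$ such that, on every $\lambda$-Lipschitz majority instance and for every $Y$ of size $q$,

$$\Big|v(Y)-\sum_{j=1}^{d_q}c_{q,j}\,\bar v_j(Y)\Big|\le\varepsilon/2.$$

*Proof.* If $d_q=q$, take $c_{q,q}=1$ and the other coefficients zero. Otherwise write $X=X_q$. Then $q>8X$, which implies $X\ge\ell$.

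Fix a task and let $t=\sum_{m\in Y}z_m$. For every integer $s$,

$$\operatorname{sgn}s=\frac1\pi\int_0^\pi\sin(sy)\cot(y/2)\,dy.$$

Write $\delta+(1-\delta)e^{\mathrm iy}=\rho(y)e^{\mathrm i\phi(y)}$. Then $0\le\phi(y)\le y$ and

$$\rho(y)^2=1-4\delta(1-\delta)\sin^2(y/2)\le e^{-2\delta y^2/\pi^2}.$$

The vote count of $Y_\delta$ has characteristic function $\rho^qe^{\mathrm it\phi}$. Its expected sign is therefore

$$\frac1\pi\int_0^\pi\rho(y)^q\sin(t\phi(y))\cot(y/2)\,dy.$$

Let $y_0=X/q$. Since $\cot(y/2)\le2/y$, the range $y>y_0$ contributes at most $\frac2\pi\int_{y_0}^\infty e^{-4\ell y^2/y_0^2}\,dy/y\le\varepsilon^4$.

On $[0,y_0]$, replace the sine by its Taylor polynomial of degree $d_q$. As $|t\phi(y)|\le qy$, the error is at most $X^{d_q+1}/(d_q+1)!\le(e/8)^{8X}\le\varepsilon^4$. What remains is a polynomial

$$\sum_{j\le d_q,\ j\text{ odd}}b_j(t/q)^j,\qquad\sum_j|b_j|\le\sum_jX^j/j!\le e^X,$$

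whose coefficients do not depend on the task.

Now $(t/q)^j$ is the expected product of $j$ votes drawn with replacement. Cancelling repeated votes writes it as a fixed convex combination of the $e_{2J+1}(z_Y)$ with $2J+1\le j$. Averaging (1) over subsets of $Y$ and over tasks, and applying binomial inversion, gives

$$\mathbb E\,e_{2J+1}(z_Y)=(2J+1)\sum_{A=0}^J(-1)^A\binom JA\frac{\bar v_{2A+1}(Y)}{\kappa_A}.$$

Substitution defines the $c_{q,j}$. Their absolute sum is at most $e^Xd_q2^{d_q/2}\le4^{d_q}$. Together with (3), the total error is at most $\varepsilon/8+3\varepsilon^4\le\varepsilon/2$. ∎

### B. THE EXTRAE ALGORITHM

As in [1], a task may come with an observed context $\omega$, the pairs $(\omega,z)$ being i.i.d. Let $\Pi$ be a finite class of policies mapping contexts to $\mathcal Y$. Without contexts, take $\Pi=\mathcal Y$. Set $c_{q,j}=0$ for $j>d_q$.

**Algorithm 1. ExtraE**

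1. For $t=1,\dots,T$, observe $\omega^t$. Draw $j$ uniformly from $\{1,\dots,d_k\}$ and run a uniformly random $j$-element ensemble $Y^t$. Set $r^t=1$ if it is right and $r^t=-1$ otherwise.
2. For $Y\supseteq Y^t$ of size $q$, define $\hat v^t(Y)=d_k\,c_{q,j}\,r^t\binom Mj/\binom qj$, where $j=|Y^t|$. For all other $Y$, define $\hat v^t(Y)=0$.
3. Return a policy $\pi\in\Pi$ that maximizes $\sum_t\hat v^t(\pi(\omega^t))$.

### C. PERFORMANCE ANALYSIS OF EXTRAE

**Theorem 1 (Upper Bound).** Assume (A), majority voting, and that the instance is $\lambda$-Lipschitz conditionally on each context. With $T=\varepsilon^{-2}R^{O(d)}\ln(2|\Pi|/\zeta)$ slots of utility feedback, ExtraE returns a policy within $\varepsilon$ of the best in $\Pi$ with probability at least $1-\zeta$. It runs $O(d)$ DNNs per slot. Without contexts, $\varepsilon^{-2}R^{O(d)}$ slots suffice for success probability $2/3$.

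*Proof.* Given the context, $\hat v^t(Y)$ has mean $\sum_jc_{q,j}\bar v_j(Y)$. Its bias is at most $\varepsilon/2$ by Lemma 2.

The definitions give $d_q\le Cd\sqrt{q/k}$. Hence, for $j\le d_q$,

$$\ln\frac{\binom Mj}{\binom qj}\le d_q\ln\frac{eM}q\le Cd\sqrt{q/k}\,\Big(\ln\frac{eM}k+\ln\frac kq\Big)=O(d\ln R).$$

So $|\hat v^t(Y)|\le R^{O(d)}$. By Hoeffding's inequality and a union bound, with probability $1-\zeta$ the empirical average of every policy is within $\varepsilon/2$ of its mean. The returned policy then loses at most $2\varepsilon$ in $v$, which is $\varepsilon$ in $u$.

Finally, $d\ge\sqrt k$ by (A), so $\ln|\mathcal Y|\le k\ln(eM/k)\le R^{O(d)}$. ∎

## V. OPTIMALITY OF EXTRAE

### A. HIDDEN ENSEMBLES

We use the following standard information bound.

**Lemma 3.** Let $S$ be a random index into a finite family of instances, each with $|v_S|\le1/2$ and $\max_Yv_S(Y)\ge4\varepsilon$. Suppose that $\mathbb E_S\,v_S(Y)^2\le\varepsilon^2\eta$ for all $Y\in\mathcal Y$, where $\eta\le1$. A learner with utility feedback that succeeds with probability $2/3$ on each of these instances needs $T\ge1/(3\varepsilon^2\eta)$ slots.

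*Proof.* Compare with the experiment in which all feedback consists of fair coins. There the output $\hat Y$ is independent of $S$, so $\Pr[v_S(\hat Y)\ge2\varepsilon]\le\eta/4$.

The relative entropy of a fair coin with respect to a sign of mean $v$ is $-\frac12\ln(1-v^2)\le v^2$. By the chain rule, the relative entropy of the fair experiment with respect to the real one, both including $S$, is at most $T\varepsilon^2\eta$. Success requires $v_S(\hat Y)\ge2\varepsilon$. Pinsker's inequality thus gives $2/3\le1/4+\sqrt{T\varepsilon^2\eta/2}$. ∎

### B. A SMOOTH SIGNAL WITH NO LOW-ORDER PART

Let $k'=2K+1$ be the largest odd integer at most $k/4$. For $x\in\{\pm1\}^{k'}$, let $O_x(\theta)$ be the odd part of the polynomial $\prod_i(1+\theta x_i)$. Call a vector over $\{-1,0,1\}$ *admissible* if it has at most $k$ entries, of which at most $k'$ are nonzero.

**Proposition 1.** There are absolute constants $C,C_1$ with the following property. Let $n\ge1$ be an integer, let $0<p_0\le1/4$, and suppose that $Kp_0\ge C_1n$. Put $D=\lfloor K\sqrt{p_0}/12\rfloor$. Then there is a real linear functional $\Psi$ on odd polynomials such that:

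- **(a)** $\Psi(\theta^j)=0$ for odd $j\le D$.
- **(b)** $\Psi(F_\sigma)\ge1/2$ when $\sigma$ consists of $k'$ ones.
- **(c)** $\mathbb E|\Psi(O_x)|\le C^n$ for uniform $x$.
- **(d)** $|\Psi(F_\sigma)-\Psi(F_{\sigma'})|\le Cp_0/n$ when $\sigma$ is admissible and $\sigma'$ is obtained from it by deleting one entry.
- **(e)** $|\Psi(F_\sigma)|\le1/5+C\Pr[A_+>0.9K]$ for admissible $\sigma$ of odd length.

*Proof.* See the Appendix. ∎

### C. LOWER BOUNDS

**Theorem 2 (Lower Bound).** Assume (A) and majority voting.

1. Every learner with utility feedback that succeeds on all $\lambda$-Lipschitz instances needs $\varepsilon^{-2}R^{\Omega(d)}$ slots.
2. Every fixed set $\mathcal Y'\subseteq\mathcal Y$ that contains an $\varepsilon$-optimal ensemble for each $\lambda$-Lipschitz instance has size $R^{\Omega(k)}$.

*Proof.* **The instances.** Put $b=\lfloor M/(2k')\rfloor$, so that $b\ge\max\{2,M/k\}\ge\sqrt R$. Take signs $\xi_{i,j}$ for $i\in[k']$ and $j\in[b]$. For each of them, one DNN votes $\xi_{i,j}$ and another votes $-\xi_{i,j}$. Each remaining DNN votes an additional sign of its own. Let $\xi$ collect all the signs.

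Choose $j_i\in[b]$ and $w_i\in\{\pm1\}$ uniformly and independently. The hidden ensemble $S$ consists of the $k'$ DNNs that vote $x_i=w_i\xi_{i,j_i}$. Let $f(x)=8\varepsilon\Psi(O_x)$. In instance $S$, the vector $\xi$ has density

$$1-\mathbb E|f|+|f(x)|+f(x)$$

with respect to the uniform distribution. Our parameters will ensure $\mathbb E|f|\le1/2$, so this is a probability density.

Fix $Y$ and discard any pairs of opposite DNNs in it. Give each remaining member type $+1$ if it belongs to $S$, type $-1$ if its opposite does, and type $0$ otherwise. This gives an admissible vector $\sigma$.

Let $g(\xi)$ be the sign of the vote count of $Y$. Under uniform $\xi$ we have $\mathbb E[O_x(\theta)g(\xi)]=F_\sigma(\theta)$. Since $g$ is odd and $|f|$ is even,

$$v_S(Y)=\mathbb E[f(x)g(\xi)]=8\varepsilon\Psi(F_\sigma).\tag{4}$$

Thus $|v_S|\le1/2$, and $v_S(S)\ge4\varepsilon$ by (b). Adding a member to $Y$ adds or deletes one entry of $\sigma$. Any two ensembles can be joined by single steps through their intersection. So (d) shows that the instance is $(C_2\varepsilon p_0/n)$-Lipschitz, for an absolute constant $C_2$.

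**The parameters.** Take

$$n=\lfloor c_1\min\{\ell,k\}\rfloor,\qquad p_0=\min\{1/4,\ n\lambda/(C_2\varepsilon)\}.$$

Choose $C_1$ large, then $c_1$ small, and then $C_0$ large. Condition (A) gives $n\ge1$, $Kp_0\ge C_1n$ and $\mathbb E|f|\le8\varepsilon C^n\le1/2$. All the instances are $\lambda$-Lipschitz. Since $\lambda k/\varepsilon\ge1$, we have $D=\Omega(d)$. Also $D\ge C_1n/12$.

**Part 1.** By (a), the Fourier coefficients $\hat f(I)$ vanish for $|I|\le D$. By (c), they are at most $8\varepsilon C^n$ in absolute value. From (4),

$$v_S(Y)=\sum_{|I|>D}\hat f(I)\,\hat g\big(\{(i,j_i):i\in I\}\big)\prod_{i\in I}w_i.$$

Averaging the square over $w$ removes the cross terms. Averaging over the $j_i$ and using $\sum\hat g^2\le1$ then gives

$$\mathbb E_S\,v_S(Y)^2\le(8\varepsilon C^n)^2b^{-D}\le\varepsilon^2b^{-D/2},$$

because $D\ge C_1n/12$. Lemma 3 proves Part 1.

**Part 2.** Fix $Y$. If $\sigma$ is empty, then $Y$ is never $\varepsilon$-optimal. If its length is even and positive, delete a random entry before forming the pairs.

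For $Y$ to be $\varepsilon$-optimal we need $\Psi(F_\sigma)\ge1/4$. By (e) and Markov's inequality, the probability of this over $S$ is at most $C\Pr[A_+>0.9K]$, where both $S$ and the pairing are now random.

The event $A_+>0.9K$ requires at least $1.8K$ nonzero types. Their number is a sum of independent indicators with mean at most $k/b$, so this has probability at most $\min\{1,(C/b)^{1.8K}\}$. Given the $j_i$ and the pairing, the signs $w_i$ make $A_+$ binomial, with at most $K$ trials and success probability $1/2$. Hence

$$\Pr[A_+>0.9K]\le\min\{1,(C/b)^{1.8K}\}\,e^{-0.32K}=R^{-\Omega(k)}.$$

A union bound over $\mathcal Y'$ finishes the proof. ∎

*Remark (Regret).* Consider the least horizon $T$ at which expected regret $\varepsilon T$ is achievable on all $\lambda$-Lipschitz majority instances with utility feedback. After enlarging $C_0$, it lies between $\varepsilon^{-2}R^{\Omega(d)}$ and $\varepsilon^{-3}\ell R^{O(d)}$. For the upper bound, run ExtraE with accuracy and failure probability $\varepsilon/3$, then commit to its output. For the lower bound, a random one of the ensembles played is $3\varepsilon$-optimal with probability at least $2/3$.

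*Remark (Euclidean Distance).* The metric suggested in [1] corresponds to the condition $|u(Y)-u(Y')|\le L\sqrt{|Y\triangle Y'|}$. Theorems 1 and 2 hold for it with $L^2/\varepsilon$ in place of $\lambda$, again after enlarging $C_0$. Jensen's inequality gives (3) with $\delta=\varepsilon^2/(256L^2k)$. The hard instances have $|v_S|\le C\varepsilon$ by (e), so their utility differences are at most $\sqrt{C\varepsilon\lambda|Y\triangle Y'|}$.

## VI. ENSEMBLE FORMATION WITH CONFIDENCE AVERAGING

### A. UTILITY FEEDBACK

Under averaging, one confident member can move the threshold that the others must reach. This defeats extrapolation.

**Theorem 3.** Assume (A). For $\lambda$-Lipschitz confidence averaging with utility feedback, the minimax number of slots is $\varepsilon^{-2}R^{\Theta(k)}$.

*Proof.* Testing every ensemble gives the upper bound.

For the lower bound, put $s=\min\{k,\lfloor M/2\rfloor\}$ and $\rho=\lceil4\varepsilon/\lambda\rceil$. Then $\rho\le5k/C_0\le s$. Let $S$ be a uniformly random $s$-element set. Set $\chi_m=2$ for $m\in S$ and $\chi_m=-2$ otherwise.

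In instance $S$, with probability $1-4\varepsilon$ all margins equal one fair sign. Otherwise draw $i\in S$ and $r\in[\rho]$ uniformly, and use one of the following two vectors, each with probability $1/2$:

- $z_i=1-2(s-r)$, and $z_m=\chi_m$ for $m\ne i$;
- $z_i=2M$, and $z_m=-\chi_m$ for $m\ne i$.

If $i\notin Y$, the two contributions to $v_S(Y)$ cancel. If $i\in Y$, the second margin sum is positive and the first equals $2(r-|Y\triangle S|)-1$. Therefore

$$v_S(Y)=4\varepsilon\,\frac{|Y\cap S|}s\Big(1-\frac{|Y\triangle S|}\rho\Big)_+.$$

The utility has Lipschitz constant at most $2\varepsilon(1/s+1/\rho)\le\lambda$, and $v_S(S)=4\varepsilon$. Since $\binom Ms\ge R^{k/6}$, for large $C_0$ we get

$$\mathbb E_S\,v_S(Y)^2\le16\varepsilon^2\,(eM/\rho)^\rho\Big/\binom Ms\le\varepsilon^2R^{-k/12}.$$

Apply Lemma 3. ∎

### B. SCORE FEEDBACK

The learner below is classical. We use quantum query algorithms only to show that a low-degree approximation exists. The proof uses four published results.

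- The expected output of a quantum algorithm that makes $N$ queries to a string over a finite alphabet is a sum of functions of at most $2N$ coordinates each (the polynomial method [18]).
- The $h$ largest of $q$ values can be found with $O(\sqrt{qh})$ quantum queries and bounded error [19].
- The mean of a list with standard deviation $s$ can be estimated to within $s/N$ with $O(N)$ quantum queries and error probability at most $1/3$, without knowing $s$ [20, Thm. 1.1].
- For independent $Z_m$ with independent copies $Z'_m$, and for $a>0$, Esseen's inequality [21] states that

$$\Pr\Big[\Big|\sum_mZ_m\Big|\le a\Big]\le C\Big(\sum_m\mathbb E\min\{1,(Z_m-Z_m')^2/a^2\}\Big)^{-1/2}.$$

**Theorem 4.** Assume (A). For $\lambda$-Lipschitz confidence averaging with score feedback, $\varepsilon^{-2}M^{O(d')}$ slots suffice, where $d'=k\sqrt\lambda\,\varepsilon^{-3/2}\ell$.

*Proof.* Put $h=\lceil C/(\delta\varepsilon^2)\rceil$ with $C$ large, so that $\sqrt{kh}\,\ell=O(d')$. For each $Y$ we construct a function $P_Y(z_Y)\in[-1,1]$ with $|\mathbb EP_Y-v(Y)|\le\varepsilon/2$. It will be a sum of functions of $O(d')$ coordinates each.

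Let $q=|Y|$. If $q\le h$, then $q\le\sqrt{kh}$, and we take the sign of the margin sum itself.

Otherwise, let $P_Y$ be the expected output of the following query algorithm.

1. Draw $Y_\delta$.
2. Find and read the set $I$ of the $h$ margins in $Y$ that are largest in absolute value.
3. Estimate $\sum_{m\in Y_\delta\setminus I}z_m$ to within $a=(\sum_{m\in Y\setminus I}z_m^2/h)^{1/2}$.
4. Add $\sum_{m\in Y_\delta\cap I}z_m$ and output the sign.

The sum in step 3 is the mean of the list $(qz_m\mathbf 1\{m\in Y_\delta\setminus I\})_{m\in Y}$. Its standard deviation is at most $a\sqrt{qh}$. With repetition, $O(\sqrt{qh}\,\ell)$ queries therefore make steps 2 and 3 succeed except with probability $\varepsilon/16$.

If $a=0$, the output is then exact. If $a>0$, it is correct unless $|\sum_{m\in Y_\delta}z_m|\le a$. Observe that $\sum_{m\in Y}\min\{1,z_m^2/a^2\}\ge h$. Indeed, either every margin in $I$ has absolute value at least $a$, or every margin outside $I$ has absolute value below $a$, and those contribute exactly $h$. Esseen's inequality, applied to the random deletions, bounds the exceptional probability by $C/\sqrt{\delta h}\le\varepsilon/16$. With (3), the total bias is at most $\varepsilon/4+\varepsilon/8+2^{-h}\le\varepsilon/2$.

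Let $D'=\min\{k,\lceil Cd'\rceil\}$. For $J\subseteq Y$ define

$$P_{Y,J}(z_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}P_Y(z_{J'},0_{Y\setminus J'}).$$

Then $P_Y=\sum_JP_{Y,J}$ and $|P_{Y,J}|\le2^{|J|}$. Moreover, $P_{Y,J}=0$ for $|J|>D'$.

In each slot, run a uniformly random one of the $N\le M^{D'}$ nonempty sets $J$ of size at most $D'$. The quantity $P_{Y,\emptyset}+N\mathbf 1\{J\subseteq Y\}P_{Y,J}(z_J)$ is an unbiased estimate of $\mathbb EP_Y$, and it is bounded by $1+(2M)^{D'}$. Conclude as in Theorem 1. ∎

## VII. CONCLUSION

Under (A), this paper determines the sample complexity of Lipschitz ensemble formation from utility feedback on binary tasks, up to constant factors in the exponent. For fixed $\varepsilon$ and $\lambda k$, similarity reduces the exponent for majority voting from $k$ to $\sqrt k$. For confidence averaging it gives no such reduction, unless the members' scores are observed.

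The constants are not optimized, and the final maximization in ExtraE may take exponential time. We have not proved a matching lower bound for score feedback, and we have not treated more than two classes.

## APPENDIX: PROOF OF PROPOSITION 1

Put $\tau_0=\sqrt{p_0}$ and $\gamma=p_0/n$. Note that $k\le CK$. The constants $C$ below do not depend on $C_1$.

We take $\Psi(F)=\Lambda(F)-\int F\,d\nu$. The main term $\Lambda$ evaluates $F'$ at imaginary points, where (2) has a probabilistic meaning. The small signed measure $\nu$ cancels the low-degree part of $\Lambda$.

### A. THE MAIN TERM

Let $\beta$ be the probability density on $[p_0,2p_0]$ proportional to $((p-p_0)(2p_0-p))^{n+2}$. Define

$$a(p)=\sum_{r=0}^{n-1}\Big(1-\frac rn\Big)\frac1{r!}\frac{d^r}{dp^r}\big(p^r\beta(p)\big).$$

Extended by zero, $a$ is twice continuously differentiable, and

$$|a^{(j)}|\le C^np_0^{-1-j}\qquad(j=0,1,2).\tag{5}$$

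To see this, rescale to $p_0=1$. The polynomials $p^r\beta(p)$ are then bounded by $C^n$ on the complex disc $|p|\le4$, and Cauchy's estimates give (5).

With $\tau_p=\sqrt{p/(1-p)}\le2\tau_0$, set

$$\Lambda(F)=\frac1{\kappa_K}\int a(p)(1-p)^KF'(\mathrm i\tau_p)\,dp.$$

This is real because $F'$ is even. For integers $i,j\ge0$ let

$$H(i,j)=\int a(p)\varphi(p)\,dp,\qquad\varphi(p)=(1-p)^i(1-2p)^j.$$

Let $N$ be the sum of independent $\mathrm{Bin}(i,p)$ and $\mathrm{Bin}(j,2p)$ variables. Its generating function is $y\mapsto\varphi(p-py)$, so $\Pr[N=r]=(-p)^r\varphi^{(r)}(p)/r!$. Integration by parts gives

$$H(i,j)=\mathbb E_{p\sim\beta}\,\mathbb E\,(1-N/n)_+.\tag{6}$$

Thus $0\le H\le1$ and $H(0,0)=1$. Changing each argument by at most one changes $H$ by at most $6\gamma$.

We have $1+\tau_p^2=1/(1-p)$ and $1-\tau_p^2=(1-2p)/(1-p)$. For admissible $\sigma$ of length $2A+1$, identity (2) therefore becomes

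$$\Lambda(F_\sigma)=\frac{\kappa_A}{\kappa_K}\,\mathbb E\big[\sigma_*H(K-A_+-A_-,A_-)\big].\tag{7}$$

Admissibility ensures $A_++A_-\le K$ and $\kappa_A/\kappa_K\le C$.

### B. THE CORRECTION: PROPERTIES (a), (b) AND (e)

Suppose that $F$ is odd, has degree at most $D$, and satisfies $|F(\theta)|\le(1+|\theta|/\tau_0)^4$ on $[-\frac12,\frac12]$. We claim that $|\Lambda(F)|\le e^{-Kp_0/4}$.

Choose an odd integer $r\in[1/\tau_0,3/\tau_0]$, and let $V(\theta)=\sin(r\arcsin\theta)/(r\theta)$. This polynomial has degree $r-1$. On the interval, $|V(\theta)|\le\min\{1,\tau_0/|\theta|\}$. For $\tau>0$,

$$V(\mathrm i\tau)=\frac{\sinh(r\operatorname{arsinh}\tau)}{r\tau}\ge1.$$

So $G=FV^4$ is bounded by $16$ on the interval and has degree at most $D+12/\tau_0$.

By Bernstein's growth inequality, a polynomial of degree $N$ bounded by $1$ on $[-\frac12,\frac12]$ has modulus at most $(2|y|+\sqrt{1+4|y|^2})^N\le e^{2N|y|}$ at any complex $y$. Apply this to $G$ and $V$, and use Cauchy's estimate on the disc of radius $\tau_0$ about $\mathrm i\tau_p$. From $F'=G'/V^4-4GV'/V^5$ we obtain

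$$|F'(\mathrm i\tau_p)|\le Ce^{6D\tau_0}/\tau_0\le Ce^{Kp_0/2}/\tau_0.$$

Since $\kappa_K\tau_0\ge c$, (5) gives $|\Lambda(F)|\le C^ne^{-Kp_0/2}\le e^{-Kp_0/4}$ for large $C_1$. This proves the claim.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ that agrees with $\Lambda$ on odd polynomials of degree at most $D$ and satisfies

$$\int(1+|\theta|/\tau_0)^4\,d|\nu|\le e^{-Kp_0/4}.\tag{8}$$

This defines $\Psi$ and proves (a).

When $\sigma$ consists of $k'$ ones, (7) equals $H(0,0)=1$. As $|F_\sigma|\le1$ on the interval, (8) gives (b).

By (6), $H(i,j)\le2^n\,\mathbb E\,2^{-N}\le2^ne^{-(i+j)p_0/2}$. When $A_+\le0.9K$, the value of $H$ in (7) is thus at most $2^ne^{-Kp_0/20}$. Together with (8), this gives (e) for large $C_1$.

### C. TOTAL MASS: PROPERTY (c)

Substitute $p=\sin^2\alpha$, so that $\tau_p=\tan\alpha$, and let $t=\sum_ix_i$. Since $(1+\mathrm ix_j\tan\alpha)\cos\alpha=e^{\mathrm i\alpha x_j}$,

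$$(1-p)^KO_x'(\mathrm i\tau_p)=\sum_ix_i\cos(\alpha(t-x_i)).$$

Put $\tilde a(\alpha)=a(\sin^2\alpha)\sin2\alpha$ for $\alpha\in[0,\pi/2]$, and $W(t)=\int\tilde a(\alpha)\cos(\alpha t)\,d\alpha$. Then

$$\kappa_K\Lambda(O_x)=\frac t2\big(W(t-1)+W(t+1)\big)+\frac{k'}2\big(W(t-1)-W(t+1)\big).$$

The function $\tilde a$ is supported in $[\tau_0,2\tau_0]$, and (5) gives $|\tilde a^{(j)}|\le C^n\tau_0^{-1-j}$ for $j\le2$. Hence $|W|\le C^n$. Two integrations by parts give $|W'(t)|\le C^n\tau_0(1+\tau_0|t|)^{-2}$, so $\int_{\mathbb R}|W'|\le C^n$.

For uniform $x$, we have $\mathbb E|t|\le\sqrt{k'}$, and every value of $t$ has probability at most $C/\sqrt{k'}$. Both terms above therefore have expected absolute value at most $C^n\sqrt{k'}$. It follows that $\mathbb E|\Lambda(O_x)|\le C^n$.

Finally, $\mathbb E|O_x(\theta)|\le1$ for real $|\theta|\le1$. By (8), the correction adds at most $1$.

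### D. SMOOTHNESS: PROPERTY (d)

Since $D\ge1$, we have $\Psi(\theta)=0$. This settles the case where $\sigma'$ is empty. It also lets us replace $F_\sigma$ by $\tilde F_\sigma=F_\sigma-\theta F_\sigma'(0)$.

Polynomials for vectors of even length are averages over single deletions. So it suffices to bound the effect of two moves between admissible vectors, starting from odd length $q=2A+1$:

1. changing one entry;
2. appending two entries.

**The main term.** By (7),

$$\Lambda(\tilde F_\sigma)=\frac{\kappa_A}{\kappa_K}\,\mathbb E[\sigma_*\tilde H],\qquad\tilde H=H(K-A_+-A_-,A_-)-H(K,0),$$

and $|\tilde H|\le6\gamma A$.

For move 1, use the same random order for both vectors. With probability $1/q$ the changed entry is $\sigma_*$, and $\sigma_*\tilde H$ changes by at most $12\gamma A$. Otherwise one pair changes, and the change is at most $6\gamma$.

For move 2, append the entries one at a time, swapping each with a uniformly random position, possibly its own. This keeps the order uniform. At most three pairs are changed or created, and $\sigma_*$ is replaced with probability at most $2/q$. The factor $\kappa_A$ grows by $\kappa_A/(2A+2)$.

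In both cases $\Lambda(\tilde F_\sigma)$ changes by at most $C\gamma$.

**The correction.** For odd integers $t$, $\operatorname{sgn}t=\frac2\pi\int_0^{\pi/2}\frac{\sin ty}{\sin y}\,dy$. Write $s=\sin y$. Under either move, $F_\sigma$ changes by

$$\Delta(\theta)=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{Im}\big(\Phi(\theta)E(\theta)\big)}s\,dy.$$

Here $\Phi=\prod(\cos y+\mathrm i\sigma_j\theta s)$ is the product over the common entries. The factor $E$ is the difference of the two changed factors for move 1, and the product of the two new factors minus $1$ for move 2. It has degree at most two in $\theta$.

For $|\theta|\le1/2$, each factor of $\Phi$ has modulus at most $e^{-3s^2/8}$. So $|\Phi^{(j)}|\le C(qs)^je^{-3qs^2/8}$ for $j\le3$. Also

$$|E|\le C(s^2+|\theta|s),\qquad|E'|\le Cs,\qquad|E''|\le Cs^2.$$

For $j\le4$ we have $\int_0^{\pi/2}s^je^{-3qs^2/8}\,dy\le Cq^{-(j+1)/2}$. Leibniz's rule now gives $|\Delta'''(\theta)|\le C(\sqrt q+|\theta|q)$. Since $\Delta$ is odd,

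$$|\Delta(\theta)-\theta\Delta'(0)|\le C\big(|\theta|^3\sqrt K+\theta^4K\big).$$

By (8), the integral of this against $|\nu|$ is at most

$$\frac CK\big((Kp_0)^{3/2}+(Kp_0)^2\big)e^{-Kp_0/4}\le\frac CK\le C\gamma.$$

This proves (d) and completes the proof of Proposition 1. ∎
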